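# Near-Logarithmic Hardness of the Most Congested Cut Problem for General Commodities

Claude

*Autonomous unpublished manuscript*

## Abstract

The most congested cut of an undirected $n$-node network can be approximated within a factor of $O(\sqrt{\log n})$ when every commodity has one source. The concurrent flow algorithms of Leighton, Makedon, Plotkin, Stein, Tardos and Tragoudas also handle *general* commodities, which may have many sources and many sinks. For these, rounding the dual of a concurrent flow gives a factor of $O(\log n)$.

In this paper we prove that, for general commodities, this factor is nearly the best possible. Unless 3SAT with $N$ clauses can be decided in time $O(2^{N^\epsilon})$ for every $\epsilon>0$, no polynomial-time algorithm achieves a factor of $o(\log n/\log\log n)$. The bound holds on unit-capacity series-parallel networks with polylogarithmically many terminals per commodity. It also holds on the unit-capacity square grid with $(\log n)^{O(\log\log n)}$ commodities.

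We also give a randomized $O(p^3\sqrt{\log n})$-approximation for commodities with at most $p$ sources each. Thus the number of sources in our series-parallel instances can be reduced at most polynomially.

## 1 Introduction

The simplest proof that a multicommodity flow problem is infeasible is a cut that must carry more than its capacity. The *congestion* of a cut is the demand that has to cross it divided by its capacity, and the *most congested cut problem* asks for the largest such ratio. Leighton, Makedon, Plotkin, Stein, Tardos and Tragoudas [17, Theorem 1.2] use their concurrent flow algorithm to approximate this ratio within a polylogarithmic factor. That theorem concerns *simple* commodities, each with one source and one sink. Their flow algorithm solves a wider problem, in which a *general* commodity has an arbitrary vector of supplies and demands, and any of its sources may serve any of its sinks.

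The passage from flows to cuts extends to general commodities, with a factor of $O(\log n)$ (see Section 6.1). For simple commodities, flows have since been overtaken by semidefinite programming. In this paper we show that for general commodities no efficient method can do much better than concurrent flow. Throughout, networks are undirected, $n$ is the number of nodes, and $k$ is the number of commodities.

**Theorem 1.1** Suppose that, for some $\epsilon>0$, 3SAT with $N$ clauses cannot be decided in time $O(2^{N^\epsilon})$. Then there is a constant $c>0$ such that no polynomial-time algorithm approximates the most congested cut for general commodities within $c\log n/\log\log n$ for all large $n$. This holds for each of the following classes:

- (a) unit-capacity series-parallel networks in which every commodity has $(\log n)^{O(1)}$ sources and sinks;
- (b) unit-capacity square grids with $k\le(\log n)^{O(\log\log n)}$.

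The assumption follows from the Exponential Time Hypothesis (ETH) [15]. Weaker assumptions give weaker factors, as stated in Corollary 5.3. In (b) the network is fixed by its size, so all of the difficulty lies in the demands. The number of commodities there cannot be lowered to $O(\log n)$, since the problem can be solved exactly through $2^k$ single-commodity problems.

For simple commodities the approximation factor was reduced to $O(\log k)$ in [5, 18], and then, through [4, 2], to $O(\sqrt{\log n})$ by Chang, Naor and Ren [7]. A factor of 2 is possible on series-parallel networks [14], and $2+\epsilon$ is possible in quasi-polynomial time on planar networks [10]. Theorem 1.1 therefore separates general from simple commodities. It gives no lower bound for simple ones.

The only earlier hardness results we know for general commodities are inherited from the simple case. Constant factors are excluded under the Unique Games Conjecture [9, 16], and a recent preprint [20] announces NP-hardness for every constant factor. Transportation metrics on the grid are known to embed badly in $L_1$ [19], but this limits only particular rounding methods.

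The closest earlier work is that of Al-Najjar, Ben-Ameur and Leguay [1]. They prove an $\Omega(\log n/\log\log n)$ bound, under ETH, for a different problem: the worst multicommodity congestion over a polytope of traffic matrices. We take from them the plan of recursively replacing edges by parallel paths, so that a satisfiable formula gains a constant at each level. A related recursion appears in [14]. In [1], the constraints of the polytope switch off all demands below a failed test. We cannot do this, since all of our commodities are always present. Instead, we arrange that inconsistent choices put nearly equal amounts of supply and demand on the same side of a cut. This cancellation grows geometrically with the number of levels, and so an unsatisfiable formula gains only a constant over all levels together.

The reduction needs many sources in each commodity, and our second result shows that this is unavoidable.

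**Theorem 1.2** For general commodities, an $O(\log n)$-approximation to the most congested cut can be found in polynomial time. If every commodity has at most $p$ sources, and any number of sinks, an $O(p^3\sqrt{\log n})$-approximation can be found in randomized polynomial time.

The first statement is a routine consequence of tree embeddings [8, 12], and is included for completeness. A factor of $\log\log n$ remains between it and Theorem 1.1.

Inputs are written in binary, and logarithms are to base 2. Our lower bounds apply even to estimating the optimal value. They extend to randomized algorithms if the complexity assumptions are made for randomized algorithms.

## 2 Preliminaries and Definitions

An instance consists of a connected graph $G=(V,E)$, positive capacities $u$, and demand vectors $b_1,\dots,b_k\in\mathbf Q^V$, each summing to zero. A node $v$ is a *source* of commodity $i$ if $b_i(v)<0$, a *sink* if $b_i(v)>0$, and a *terminal* in either case. Scaling all demands does not affect approximation factors, so they can always be made integral.

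For $A\subseteq V$, let $\Gamma(A)$ be the set of edges with exactly one end in $A$, and let $b_i(A)=\sum_{v\in A}b_i(v)$. At least $|b_i(A)|$ units of commodity $i$ must cross $\Gamma(A)$. We define

$$D(A)=\sum_{i=1}^k|b_i(A)|,\qquad \kappa=\max_{\emptyset\ne A\subsetneq V}\frac{D(A)}{u(\Gamma(A))}.$$

Our problem is to approximate $\kappa$. To *merge* commodities is to replace their demand vectors by their sum. Merging never increases $D(A)$.

The congestion of a flow is the largest ratio of absolute flow to capacity on an edge. For $\sigma\in\{-1,1\}^k$, write $b^\sigma=\sum_i\sigma_ib_i$.

**Lemma 2.1** The value $\kappa$ is the maximum, over $\sigma$, of the least congestion of a single-commodity flow with demand vector $b^\sigma$.

**Proof:** By the max-flow min-cut theorem, this least congestion is $\max_A b^\sigma(A)/u(\Gamma(A))$. Exchange the two maxima and use $D(A)=\max_\sigma b^\sigma(A)$. ∎

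Our reduction starts from *label cover*. An instance has sets $X$ and $Y$ and alphabets $\Sigma=\{0,\dots,q-1\}$ and $\Lambda=\{0,1\}^\ell$. Every pair $(x,\nu)\in X\times[d]$ has a neighbor $y(x,\nu)\in Y$ and a map $\pi_{x,\nu}:\Sigma\to\Lambda$. Labelings $g:X\to\Sigma$ and $g_Y:Y\to\Lambda$ *satisfy* the pair if $\pi_{x,\nu}(g(x))=g_Y(y(x,\nu))$. The *value* of the instance is the largest fraction of pairs that can be satisfied.

The following standard result combines the PCP theorem [3], its bounded-occurrence form [13], and parallel repetition [21].

**Theorem 2.2** There are constants $q\ge2$, $\ell$, $d$ and $d'$, and a polynomial-time reduction from 3SAT to label cover with these parameters, in which each $y\in Y$ is the neighbor of at most $d'$ pairs. Satisfiable formulas give value 1, and unsatisfiable formulas give value at most $1/4$.

## 3 Cuts in Diamond Networks

In this section we describe our networks and show that it suffices to examine cuts of a special form.

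Fix a set $\Omega$ of $B$ *letters* and a depth $H\ge1$. For every word $\omega\in\Omega^H$, take a path whose nodes have *positions* $0,1,\dots,q^H$. We call it the *thread* $\omega$. The *level* of position $\tau$ is the least $j\ge0$ such that $q^{H-j}$ divides $\tau$. At each position of level $j$, identify the nodes of all threads that agree in their first $j$ letters. The resulting graph, with unit capacities, is the *diamond*.

The same graph arises from a single edge by replacing every edge with $B$ parallel paths of length $q$, and doing so $H$ times. In particular, it is series-parallel. We write $w_j=B^{H-j}$ for the number of threads through a node of level $j$.

A *link* of depth $j$, where $0\le j\le H$, is a pair $(\omega,a)\in\Omega^j\times\Sigma^j$. Read $a$ as an integer $\bar a$ in base $q$. The *tail* and *head* of the link are the nodes at positions $\bar aq^{H-j}$ and $(\bar a+1)q^{H-j}$ on any thread that begins with $\omega$. The links of depth $H$ are the edges, and the link of depth 0 is the *root*. The *ancestors* of a link are obtained by truncating both of its words to a common length.

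If $j<H$, then for each letter $\omega'$ the $q$ links $(\omega\omega',aa')$, with $a'\in\Sigma$, form a *chain* from the tail of $(\omega,a)$ to its head. Thus the link has $B$ chains. Every link other than the root lies in exactly one chain.

We specify demands by giving each link $e$ a *load* $\phi(e)\in\mathbf Q^k$. The link adds $\phi_i(e)$ to $b_i$ at its head and subtracts the same amount at its tail. Let $\nabla_A(e)=\mathbf 1_A(\text{head of }e)-\mathbf 1_A(\text{tail of }e)$. Then

$$D(A)=\Big\|\sum_e\nabla_A(e)\,\phi(e)\Big\|_1. \tag{1}$$

A *strategy* from a link $e$ is a set $S$ of links built as follows. Start with $e$, and whenever a link of depth less than $H$ is included, include one link from each of its chains. If $e$ has depth $j_0$, then $S$ has $B^{j-j_0}$ links of each depth $j\ge j_0$. In particular it has $w_{j_0}$ edges. We write $\phi(S)$ for the sum of the loads in $S$.

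**Lemma 3.1** Let $S$ be a strategy from the root. Every thread contains exactly one edge of $S$, and there is a node set $A_S$ that meets each thread in precisely the nodes after this edge. Moreover, $u(\Gamma(A_S))=B^H$ and $D(A_S)=\|\phi(S)\|_1$.

**Proof:** Following the letters of $\omega$ through $S$ leads to a unique edge $(\omega,a(\omega))$. The first $j$ digits of $a(\omega)$ depend only on the first $j$ letters of $\omega$. These digits determine whether a position of level $j$ comes after the edge. Hence all threads through a node agree on whether it belongs to $A_S$.

A link has $\nabla_{A_S}=1$ if it is one of these edges or an ancestor of one, that is, if it lies in $S$. Every other link has $\nabla_{A_S}=0$. Now apply (1). ∎

**Lemma 3.2** Suppose that, for every $j_0$, every strategy $S$ from a link of depth $j_0$ satisfies $\|\phi(S)\|_1\le\theta w_{j_0}$. Then $\kappa\le\theta$.

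**Proof:** Fix $A$, and call a link *active* if $\nabla_A$ is nonzero on it. Along each chain of an active link $e$, the values of $\nabla_A$ sum to $\nabla_A(e)$. Hence some link of the chain has the value $\nabla_A(e)$. Mark one such link in each chain of each active link.

No link is marked twice. Following the marks from the unmarked active links therefore partitions the active links into strategies, and $\nabla_A$ is constant on each of them. Their edges partition $\Gamma(A)$. By (1), $D(A)$ is at most the sum of $\|\phi(S)\|_1$ over these strategies. Each term is at most $\theta$ times the number of edges of $S$, so $D(A)\le\theta\,u(\Gamma(A))$. ∎

## 4 Constructing Hard Demands

We are given a formula with $N$ clauses and an integer $h$ with $2\le h\le N$. In Section 4.1 we define the commodities and treat satisfiable formulas. In Section 4.2 we bound the load of a strategy when the formula is unsatisfiable. Section 4.3 combines the two bounds.

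### 4.1 Choosing the Commodities

Apply Theorem 2.2, and take the diamond with

$$\Omega=[d]\times X,\qquad r=\lceil\log h\rceil,\qquad H=h+r-1.$$

Write the $t$-th letter of a link as $(\nu_{t-1},x_t)$ and its $t$-th digit as $a_t$. A *transcript* of depth $j$ is a link of depth $j$ together with one more index $\nu_j\in[d]$. For each *round* $t=1,\dots,j$, a transcript determines

$$y_t=y(x_t,\nu_t),\qquad \beta_t=\pi_{x_t,\nu_t}(a_t).$$

The index $\nu_t$ belongs to the next letter. A strategy thus chooses the label $a_t$ knowing $x_t$, but without knowing which neighbor of $x_t$ will be used.

The links that receive loads are those in the $h$ *layers* of depth $j=r,\dots,H$. Layer $j$ has one commodity $(z,\eta,\zeta)$ for each link $z$ of depth $j-r$, each $\eta\in Y^r$, and each $\zeta\in\Lambda^r$.

Consider a transcript of depth $j$ with link $e$. Let $z$ be the ancestor of $e$ at depth $j-r$, and record the last $r$ rounds as

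$$\eta=(y_{j-r+1},\dots,y_j),\qquad \beta=(\beta_{j-r+1},\dots,\beta_j).$$

For every $\zeta\in\Lambda^r$, the transcript contributes

$$\frac{w_j}{d\,|\Lambda|^r}\,(-1)^{\langle\zeta,\beta\rangle} \tag{2}$$

to coordinate $(z,\eta,\zeta)$ of $\phi(e)$. Here $\langle\cdot,\cdot\rangle$ is the inner product of bit strings. Each transcript therefore contributes a vector of $\ell_1$-norm $w_j/d$.

We call this the *sparse instance*. The *merged instance* is obtained by merging all commodities with the same $(\eta,\zeta)$, over all layers and all $z$.

**Lemma 4.1** If the formula is satisfiable, there is a strategy $S$ from the root with $\|\phi(S)\|_1=hB^H$ in both instances.

**Proof:** Let $g$ and $g_Y$ satisfy every pair, and let $S$ always choose $a_t=g(x_t)$. Every transcript whose link is in $S$ then has $\beta_t=g_Y(y_t)$. The sign in (2) depends only on $(\eta,\zeta)$, so no contributions cancel, even after merging. Layer $j$ has $dB^j$ such transcripts, and their norms sum to $B^jw_j=B^H$. ∎

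### 4.2 Cancelling Demand

We first consider $m$ consecutive rounds in isolation. The proof uses the collision probability of a projection game, a quantity familiar from [11].

**Lemma 4.2** Suppose that the label cover instance has value at most $1/4$. Let $(x_t,\nu_t)$, for $t=1,\dots,m$, be independent and uniform in $X\times[d]$. Let $a_t$ be any function of $x_t$ and the earlier pairs. Put $\mathbf y=(y_1,\dots,y_m)$ and $\boldsymbol\beta=(\beta_1,\dots,\beta_m)$. Then

$$\frac1{|\Lambda|^m}\sum_{\eta\in Y^m}\sum_{\zeta\in\Lambda^m}\Big|\,\mathbf E\big[\mathbf 1_{\mathbf y=\eta}\,(-1)^{\langle\zeta,\boldsymbol\beta\rangle}\big]\Big|\le2^{-m}. \tag{3}$$

**Proof:** Condition on $\mathbf y=\eta$ and apply the Cauchy–Schwarz inequality and Parseval's identity to the average over $\zeta$. Then use the concavity of the square root. The left side of (3) is at most

$$\sum_\eta\Pr[\mathbf y=\eta]\Big(\sum_\beta\Pr[\boldsymbol\beta=\beta\mid\mathbf y=\eta]^2\Big)^{1/2}\le\sqrt Q,$$

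where

$$Q=\sum_\eta\Pr[\mathbf y=\eta]\sum_\beta\Pr[\boldsymbol\beta=\beta\mid\mathbf y=\eta]^2.$$

Run two copies of the process together. In round $t$, draw $y_t$ from its marginal distribution, and then draw the two pairs independently and uniformly among those with neighbor $y_t$. Given $\mathbf y$, the copies are independent and have the original conditional distribution. Hence $Q$ is the probability that they produce the same $\boldsymbol\beta$.

Condition on everything before round $t$. Each copy now chooses its label by a fixed function from $X$ to $\Sigma$. Let $\mu_y$ and $\mu'_y$ be the distributions of $\beta_t$ in the two copies, given $y_t=y$. The copies agree in this round with probability

$$\mathbf E_y\sum_{\beta\in\Lambda}\mu_y(\beta)\mu'_y(\beta)\le\mathbf E_y\max_{\beta\in\Lambda}\mu_y(\beta).$$

The right side is the fraction of pairs satisfied by the first copy's function together with the best labeling of $Y$. It is therefore at most $1/4$, and $Q\le4^{-m}$. ∎

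**Lemma 4.3** If the formula is unsatisfiable, every strategy $S$ from a link of depth $j_0$ satisfies $\|\phi(S)\|_1\le3w_{j_0}$ in the sparse instance.

**Proof:** Fix a layer $j\ge\max\{j_0,r\}$, and put $m=\min\{r,j-j_0\}$. Consider the transcripts of depth $j$ whose links lie in $S$. Group them by their ancestor at depth $j-m$ and by the index $\nu_{j-m}$. There are $dB^{j-m-j_0}$ groups.

Within a group, the link $z$ is fixed, as are the first $r-m$ entries of $\eta$ and $\beta$. The first $r-m$ entries of $\zeta$ therefore affect (2) only through a sign common to the group. The $B^m$ transcripts of the group correspond to all choices of the last $m$ pairs $(x_t,\nu_t)$. In these rounds $S$ chooses $a_t$ as a function of $x_t$ and the earlier pairs.

The total contribution of the group thus has norm $B^mw_j/d$ times the left side of (3). This also holds for $m=0$, when that side equals 1. By Lemma 4.2 and the triangle inequality, layer $j$ contributes norm at most

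$$dB^{j-m-j_0}\cdot\frac{B^mw_j}{d}\cdot2^{-m}=2^{-m}w_{j_0}.$$

Each value $m<r$ occurs in at most one layer, and $m=r$ occurs in at most $h$ layers. The total is at most $(2+h2^{-r})w_{j_0}\le3w_{j_0}$. ∎

### 4.3 Combining the Bounds

**Theorem 4.4** There is an absolute constant $C$ for which the following holds. The sparse and merged instances can be constructed in time $N^{O(h)}$ and have $2^h\le n\le N^{Ch}$. Both have $\kappa\ge h$ if the formula is satisfiable, and $\kappa\le3$ otherwise. Each commodity of the sparse instance has at most $h^C$ terminals. The merged instance has at most $N^{C\log h}$ commodities.

**Proof:** The lower bound on $\kappa$ follows from Lemmas 3.1 and 4.1. The upper bound follows from Lemmas 3.2 and 4.3, since merging cannot increase $\kappa$.

We have $B,|Y|\le N^{O(1)}$ and $h\le H\le2h$. This gives the bounds on size and time. The merged instance has at most $(|Y||\Lambda|)^r$ commodities.

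Finally, consider the transcripts that contribute to a commodity $(z,\eta,\zeta)$ of layer $j$. There are $d$ choices for $\nu_{j-r}$. In each of the last $r$ rounds there are at most $d'$ choices of a pair with the prescribed neighbor, and $q$ choices of a label. The commodity therefore has at most $2d(d'q)^r=h^{O(1)}$ terminals. ∎

## 5 Implementing the Construction on a Grid

The diamond has nodes of very high degree. We replace each node by rectangular regions of a grid. These must be tall enough to redistribute the flow that enters them, yet short enough that a cut can pass between neighboring regions cheaply. Both requirements can be met by repeating the threads periodically, on widely separated scales.

### 5.1 Laying Out the Threads

Put

$$K=2qBH,\qquad P_j=K^{H-j},\qquad L=3K^H.$$

We use the $L\times L$ grid with unit capacities. Identify $\Omega$ with $\{0,\dots,B-1\}$. For a column $s\in\{0,\dots,L-1\}$, let $s_1,\dots,s_H$ be the base-$K$ digits of $s\bmod K^H$, most significant first. Assign to the column the word $\omega(s)$ whose $t$-th letter is $\lfloor s_t/(2qH)\rfloor$.

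Call an interval of columns *aligned* if it starts at a multiple of its length. The assignment has two properties.

- **(G1)** On an aligned interval of length $P_j$, the first $j$ letters are constant, and all $w_j$ completions occur equally often.
- **(G2)** For $j<H$, the first $j+1$ letters are constant on an aligned interval of length $P_j/B$.

Divide the rows, from the top, into *bands*, one for each position $\tau=0,\dots,q^H$. A position of level $j$ receives $P_j$ rows. This uses at most $2K^H+\sum_{j=1}^Hq^jK^{H-j}\le L$ rows.

Define a map $\psi$ from the grid to the diamond. A node in band $\tau$ and column $s$ is mapped to position $\tau$ of thread $\omega(s)$. Any rows left over at the bottom are mapped to the node at position $q^H$.

We lift each demand vector $b$ of the merged instance as follows. A node $v$ in the top row of a band of level $j$ receives demand $b(\psi(v))/w_j$, and all other nodes receive zero. A diamond node of level $j$ is represented in $L/B^j$ columns, so its preimage receives $L/B^H$ times its demand. In particular, the lifted vector sums to zero.

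### 5.2 Transferring Cuts and Flows

**Lemma 5.1** If the formula is satisfiable, the grid instance has $\kappa\ge h/2$.

**Proof:** Take $S$ from Lemma 4.1, and let $A=\psi^{-1}(A_S)$. Then $D(A)=(L/B^H)\cdot hB^H=hL$. By Lemma 3.1, $\Gamma(A)$ contains one vertical edge in each column.

Adjacent columns with equal words contribute no horizontal edges. Suppose that the words of two adjacent columns first differ in letter $j+1$. The edges of $S$ on the two threads then have the same ancestor at depth $j$. Hence the columns can lie on different sides only in bands whose positions are strictly between the tail and the head of this ancestor. These positions have levels $l>j$, and at most $q^{l-j}$ of them have level $l$. The number of horizontal cut edges between the two columns is thus at most

$$\sum_{l=j+1}^Hq^{l-j}P_l\le2qP_{j+1}.$$

By (G2), there are at most $LB/P_j$ such pairs of columns. Together they contribute at most $2qBL/K=L/H$ edges. Summing over $j=0,\dots,H-1$ and adding the vertical edges gives $u(\Gamma(A))\le2L$. ∎

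**Lemma 5.2** If the formula is unsatisfiable, the grid instance has $\kappa\le12$.

**Proof:** Lifting is linear. By Lemma 2.1, it therefore suffices to route the lift of each $b^\sigma$ with congestion 12. By Theorem 4.4 and Lemma 2.1, the diamond has a flow $f$ for $b^\sigma$ with absolute value at most 3 on every edge. Each vertical edge between consecutive bands is mapped by $\psi$ to an edge of the diamond. Give it the flow of that edge.

Cut each band of level $j$ into $P_j\times P_j$ squares along aligned intervals. By (G1), a square is mapped to a single node $v$, and each of the $w_j$ threads through $v$ occurs in $P_j/w_j$ of its columns. The net flow entering the square is therefore $(P_j/w_j)\,b^\sigma(v)$. This equals the total demand in the square.

It remains to balance the flow inside the square. The node $v$ has degree at most $2w_j$, so $|b^\sigma(v)|/w_j\le6$. In each column, the flow at the top, the demand, and the flow at the bottom create surpluses whose absolute values sum to at most $3+6+3=12$.

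Spread each of these surpluses evenly over its column. This puts at most 12 units on a vertical edge and leaves a surplus of absolute value at most $12/P_j$ at each node. All rows of the square now have the same surpluses, so each row sums to zero. Balancing each row along itself puts at most 12 units on a horizontal edge. ∎

### 5.3 Deriving the Lower Bounds

Since $h\le N$, we have $K\le N^{O(1)}$. After increasing $C$, the bounds on $n$ and on the construction time in Theorem 4.4 hold for the grid as well. On either the sparse instance or the grid instance, any approximation factor smaller than $h/24$ decides the formula.

**Proof of Theorem 1.1:** We may assume that $\epsilon\le1$. Take $h=\lceil N^{\epsilon/2}\rceil$. Then $\log n\le Ch\log N$ and $\log\log n\ge\log h\ge(\epsilon/2)\log N$, so

$$\frac{\log n}{\log\log n}\le\frac{2Ch}{\epsilon}.$$

For $c<\epsilon/(48C)$, the factor $c\log n/\log\log n$ is smaller than $h/24$. A polynomial-time algorithm with this factor would decide the formula in time $N^{O(h)}=O(2^{N^\epsilon})$.

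Finally, $h\le\log n$ and $N\le(\log n)^{2/\epsilon}$. The bounds on terminals and commodities in Theorem 4.4 thus become those in (a) and (b). ∎

**Corollary 5.3** Statements 1 and 2 hold for general commodities both on unit-capacity series-parallel networks and on unit-capacity square grids. Statement 3 holds on unit-capacity series-parallel networks.

1. For fixed $0<\delta<1$, there is no polynomial-time $(\log n)^{1-\delta}$-approximation unless NP has quasi-polynomial-time algorithms.
2. Approximation within any constant $\alpha\ge1$ is NP-hard. Under ETH, it is impossible in time $2^{n^{c_0/\alpha}}$ times a polynomial in the input size, where $c_0>0$ is an absolute constant.
3. There is a $\gamma>0$ such that, for every sufficiently large constant $p$, approximation within $p^\gamma$ is NP-hard for commodities with at most $p$ terminals.

**Proof:** For the first statement, take $h=\lceil(\log N)^{1/\delta}\rceil$. The construction takes quasi-polynomial time, and $\log n\le Ch^{1+\delta}$. Hence $(\log n)^{1-\delta}=O(h^{1-\delta^2})=o(h)$.

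For the second, take $h=\lfloor24\alpha\rfloor+1\le25\alpha$. With $c_0=1/(50C)$ we have $n^{c_0/\alpha}\le\sqrt N$, while ETH excludes time $2^{o(N)}$ [15].

For the third, use the sparse instance with $h=\lfloor p^{1/C}\rfloor$, and take $\gamma=1/(2C)$. ∎

## 6 Finding Congested Cuts

We now prove Theorem 1.2. We first round the dual of the concurrent flow problem, and then strengthen this relaxation for commodities with few sources. We assume that some demand is nonzero.

### 6.1 Rounding Dual Solutions

Let $\rho$ be a metric on $V$, with zero distances allowed. Let $W_\rho(b)$ be the minimum cost of shipping the supplies of $b$ to its sinks when a unit sent from $v$ to $v'$ costs $\rho(v,v')$. This cost is monotone in $\rho$, is a seminorm in $b$, and depends only on distances between terminals. By duality, it is the maximum of $\sum_vb(v)\xi(v)$ over prices satisfying $\xi(v)-\xi(v')\le\rho(v,v')$. Hence

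$$\text{maximize }\sum_iW_\rho(b_i)\quad\text{subject to}\quad\sum_{vv'\in E}u(vv')\rho(v,v')\le1 \tag{4}$$

is a linear program in $\rho$ and the prices. It is the dual of the concurrent flow problem. The cut metric $|\mathbf 1_A(v)-\mathbf 1_A(v')|/u(\Gamma(A))$ is feasible and has value $D(A)/u(\Gamma(A))$. The optimum is therefore at least $\kappa$.

**Lemma 6.1** Suppose that a nonzero metric $\rho$ is given by a map from $V$ to a tree with edge lengths. Then some tree edge defines a cut of congestion at least

$$\frac{\sum_iW_\rho(b_i)}{\sum_{vv'\in E}u(vv')\rho(v,v')}.$$

**Proof:** Let $A_e$ be the set of nodes mapped to one side of the tree edge $e$. A cheapest shipment of $b_i$ sends $|b_i(A_e)|$ units across $e$. The numerator is thus $\sum_e\mathrm{length}(e)D(A_e)$, and the denominator is $\sum_e\mathrm{length}(e)u(\Gamma(A_e))$. ∎

Fakcharoenphol, Rao and Talwar [12] show that, given an $n$-point metric $\rho$ and nonnegative weights $u$, one can find in polynomial time a tree metric $\rho'\ge\rho$ with $\sum u\rho'\le O(\log n)\sum u\rho$. Apply this to an optimal solution of (4), and then apply Lemma 6.1 to $\rho'$. This proves the first part of Theorem 1.2.

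### 6.2 Commodities with Few Sources

The next lemma says that projecting to a random line retains a share of the shipping cost that depends only on the number of sources. A related estimate, for planar point sets of bounded total size, appears in [6].

**Lemma 6.2** Let $F:V\to\mathbf R^n$, and let $g$ be a standard Gaussian vector. Write $W$ and $W_g$ for the shipping costs under $\|F(v)-F(v')\|_2$ and $|\langle g,F(v)-F(v')\rangle|$, respectively. If $b$ has at most $p$ sources, then $\mathbf E\,W_g(b)\ge W(b)/(14p^3)$.

**Proof:** Each projected distance is the original distance times the absolute value of a standard normal variable. This multiplier has mean at most 1, and is below $\theta$ with probability at most $\theta$.

Put $Z=\mathbf E\,W_g(b)$. For a sink $v$, let $\delta_v$ be its Euclidean distance to a nearest source, and let $M=\sum_{v\text{ a sink}}b(v)\delta_v$. For each sink $v$, with probability at least $1/2$, every source has projected distance at least $\delta_v/(2p)$ from $v$. All the demand of $v$ comes from sources, so $Z\ge M/(4p)$.

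Obtain $b'$ by moving the demand of each sink to its nearest source. Both $W(b-b')$ and $\mathbf E\,W_g(b-b')$ are at most $M$. The vector $b'$ is supported on at most $p$ nodes. With probability at least $1/2$, no distance between these nodes shrinks by more than a factor of $p^2$. Hence

$$W(b')\le2p^2\,\mathbf E\,W_g(b')\le2p^2(Z+M).$$

It follows that $W(b)\le M+W(b')\le(4p+2p^2+8p^3)Z\le14p^3Z$. ∎

A metric has *negative type* if its square root is Euclidean. Chang, Naor and Ren [7] prove that every $n$-point metric $\rho$ of negative type has a map $F$ into $\mathbf R^n$ with

$$\rho(v,v')/\Delta\le\|F(v)-F(v')\|_2\le\rho(v,v'),\qquad\Delta=O(\sqrt{\log n}). \tag{5}$$

Such a map can be computed by semidefinite programming [18].

**Proof of the second part of Theorem 1.2:** Restricting (4) to metrics of negative type gives a semidefinite program. Cut metrics remain feasible, so we can find in polynomial time a solution $\rho$ of value $R\ge\kappa/2$. Compute $F$ as in (5), draw $g$, and put

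$$T=\sum_iW_g(b_i),\qquad U=\sum_{vv'\in E}u(vv')\,|\langle g,F(v)-F(v')\rangle|,\qquad\theta=\frac1{14p^3\Delta}.$$

By (5) and Lemma 6.2, we have $\mathbf E\,T\ge\theta R$ and $\mathbf E\,U\le1$. Also, $T\le\|g\|_2R$ always holds.

Let $J=T-\theta RU/2$. By the Cauchy–Schwarz inequality,

$$\frac{\theta R}{2}\le\mathbf E\,J\le R\,\mathbf E\big[\|g\|_2\mathbf 1_{J>0}\big]\le R\sqrt{n\Pr[J>0]}.$$

Thus $J>0$ with probability at least $\theta^2/(4n)$. This is inverse polynomial, since we may assume $p\le n$.

When $J>0$, apply Lemma 6.1 to the points $\langle g,F(v)\rangle$ on the line. It gives a cut of congestion at least $T/U>\theta R/2\ge\theta\kappa/4$. The best cut from polynomially many independent trials meets this bound with high probability. ∎

## References

[1] Y. Al-Najjar, W. Ben-Ameur, and J. Leguay. On the approximability of robust network design. *Theoretical Computer Science*, 860, 2021. arXiv:2009.12291.

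[2] S. Arora, J. R. Lee, and A. Naor. Euclidean distortion and the sparsest cut. *Journal of the AMS*, 21, 2008.

[3] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45, 1998.

[4] S. Arora, S. Rao, and U. Vazirani. Expander flows, geometric embeddings and graph partitioning. *Journal of the ACM*, 56, 2009.

[5] Y. Aumann and Y. Rabani. An $O(\log k)$ approximate min-cut max-flow theorem and approximation algorithm. *SIAM Journal on Computing*, 27, 1998.

[6] M. Carrière, M. Cuturi, and S. Oudot. Sliced Wasserstein kernel for persistence diagrams. In *Proceedings of ICML*, 2017.

[7] A. Chang, A. Naor, and K. Ren. Random zero sets with local growth guarantees. Preprint, 2024. Extended abstract: Optimal rounding for sparsest cut, in *Proceedings of STOC*, 2025.

[8] M. Charikar. Similarity estimation techniques from rounding algorithms. In *Proceedings of STOC*, 2002.

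[9] S. Chawla, R. Krauthgamer, R. Kumar, Y. Rabani, and D. Sivakumar. On the hardness of approximating multicut and sparsest-cut. *Computational Complexity*, 15, 2006.

[10] V. Cohen-Addad, A. Gupta, P. N. Klein, and J. Li. A quasipolynomial $(2+\epsilon)$-approximation for planar sparsest cut. In *Proceedings of STOC*, 2021.

[11] I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *Proceedings of STOC*, 2014.

[12] J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *Journal of Computer and System Sciences*, 69, 2004.

[13] U. Feige. A threshold of $\ln n$ for approximating set cover. *Journal of the ACM*, 45, 1998.

[14] A. Gupta, K. Talwar, and D. Witmer. Sparsest cut on bounded treewidth graphs: algorithms and hardness results. In *Proceedings of STOC*, 2013.

[15] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63, 2001.

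[16] S. Khot and N. Vishnoi. The unique games conjecture, integrality gap for cut problems and embeddability of negative-type metrics into $\ell_1$. *Journal of the ACM*, 62, 2015.

[17] T. Leighton, F. Makedon, S. Plotkin, C. Stein, É. Tardos, and S. Tragoudas. Fast approximation algorithms for multicommodity flow problems. *Journal of Computer and System Sciences*, 50, 1995.

[18] N. Linial, E. London, and Y. Rabinovich. The geometry of graphs and some of its algorithmic applications. *Combinatorica*, 15, 1995.

[19] A. Naor and G. Schechtman. Planar earthmover is not in $L_1$. *SIAM Journal on Computing*, 37, 2007.

[20] OpenAI. Constant-factor hardness of uniform sparsest cut. Preprint, github.com/openai/math, September 2026.

[21] R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27, 1998.
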